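# A Differentially Private Approximation of the Shape of a Point Set, Without a Grid

Claude

*Autonomous unpublished manuscript*

**Abstract**

Differentially private algorithms that enclose a point set in a thin slab or approximate its convex hull assume that the data lie on a finite grid, and they discard more points as the grid gets finer. Such an assumption is needed to say where the data are. We ask whether it is needed to say what the data look like.

It is not. In every fixed dimension $d\ge2$, and for $\varepsilon\le 1$, we give a pure $\varepsilon$-differentially private algorithm that accepts arbitrary points of $\mathbb R^d$ and outputs a polytope. Up to an affine map, which is not released, the polytope matches the convex hull of all but $\Delta=\tilde O(\gamma^{-(d+1)/2}/\varepsilon)$ of the points. The error in every direction is at most $\gamma$ times the width of that hull in that direction. A variant does the same up to a similarity, with error relative to the diameter. The running time is polynomial in the number of points but exponential in $\mathrm{poly}(1/\gamma)$. For small $\gamma$, large datasets and constant failure probability, we prove that $\Delta$ is optimal up to one factor of $\log(1/\gamma)$.

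**2012 ACM Subject Classification** Theory of computation → Computational geometry; Theory of computation → Theory of database privacy and security

**Keywords and phrases** Differential privacy, directional width, convex hull, affine shape

## 1 Introduction

A first question about a scatter plot is whether it looks like a triangle, an ellipse or a rectangle. We study how to answer it under differential privacy (DP).

The convex hull of a compact set $X\subset\mathbb R^d$ is described by its support function, which also gives its directional widths:
$$h_X(u)=\max_{x\in X}u\cdot x,\qquad w_u(X)=h_X(u)+h_X(-u).$$

Hale and Sheffet [13] privately find a direction of nearly minimal width. They propose stretching the data along such directions until it is fat, and they close by asking for a private description of its shape. Their input lies on a grid of granularity $\tau$, and the number of points they discard grows with $\log(1/\tau)$. Some such dependence is typical. Even finding one point of the convex hull takes $\Omega(\log(1/\tau)/\varepsilon)$ points under pure DP [7], and is impossible over the reals under approximate DP [9].

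These obstacles concern the position of the data. We ask what happens if we release the hull of the fattened data and withhold the fattening map. Can this be done with no grid, and how many points must then be discarded?

**Non-private shape approximation**

Without privacy, one makes the data fat by an affine map and keeps a kernel of $O(\gamma^{-(d-1)/2})$ points, which preserves all directional widths up to a factor $1+\gamma$ [2]. At this precision there are only $\exp(O(\gamma^{-(d-1)/2}))$ fat convex bodies [8]. The difficulty for privacy is that a single point can change both the map and the resulting body.

**The Setting: Low-dimensional data with arbitrary real coordinates**

The input $P$ consists of $n\ge 1$ points of $\mathbb R^d$, with no bound on their size or precision. The dimension $d\ge2$ is fixed, and all asymptotic notation hides constants that depend only on $d$. Throughout, $\varepsilon\in(0,1]$, $\gamma\in(0,\frac14]$ and $\beta\in(0,\frac12]$.

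A compact convex set $K$ is a *$(\gamma,\Delta)$-shape* of $P$ if there are a nonempty $P'\subseteq P$ with $|P\setminus P'|\le\Delta$ and an invertible affine map $T$ such that
$$|h_{TK}(u)-h_{P'}(u)|\le\gamma\,w_u(P')\qquad\text{for all unit vectors }u.\tag{1}$$
It is a *Euclidean* $(\gamma,\Delta)$-shape if this holds with $T$ a similarity and with $\operatorname{diam}(P')$ in place of $w_u(P')$.

Thus $K$ must look like the hull of an actual large subset of the data. If a Euclidean shape is a rectangle, then some large subset is nearly rectangular. If every large subset is nearly rectangular, then so is every Euclidean shape.

We call $P$ *$\Delta$-stable* if its hull has positive volume and deleting any $\Delta$ points leaves at least half of that volume.

**Our contribution**

▶ **Theorem 1.** *There is an $\varepsilon$-DP algorithm that, for every $P\in(\mathbb R^d)^n$, outputs with probability at least $1-\beta$ a $(\gamma,\Delta)$-shape of $P$, where*
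$$\Delta=O\left(\frac{\gamma^{-(d+1)/2}}{\varepsilon}\,\log\frac1\gamma\,\log\frac1{\gamma\beta}\right).$$
*It runs in time $n^{O(1)}\exp(O(\gamma^{-(d+1)/2}\log^2\frac1\gamma))$ with exact real arithmetic and sampling. The same statement holds for Euclidean shapes. If a $(\gamma,\Delta)$-shape is required only for $\Delta$-stable inputs, the factor $\log\frac1\gamma$ can be dropped from $\Delta$.*

▶ **Theorem 2.** *There are $c,\gamma_0>0$, depending only on $d$, such that the following holds for $\gamma\le\gamma_0$, $n\ge(3/\gamma)^d/\varepsilon$ and $0\le\delta\le\frac1{10n}$. Suppose an $(\varepsilon,\delta)$-DP algorithm outputs a $(\gamma,\Delta)$-shape, or a Euclidean one, with probability at least $\frac12$ on every $\Delta$-stable dataset of $n$ points from $\gamma\mathbb Z^d\cap[-1,1]^d$. Then*
$$\Delta\ge c\,\frac{\gamma^{-(d+1)/2}}{\varepsilon}\log\frac1\gamma .$$

For constant $\beta$ the two bounds match on stable inputs, and differ by a factor $\log\frac1\gamma$ in general. So arbitrary real data cost almost the same as data on a grid of granularity $\gamma$. Note also that the exponent is $\frac{d+1}2$, although a shape can be written down with $O(\gamma^{-(d-1)/2})$ bits.

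The main obstacle is that, without a grid, the hull can keep collapsing as points are deleted, so no fattening map is ever stable. We show that collapse itself forces a simple shape. If the inner points are much flatter than the outer ones, then the inner points and a few outer points form a pyramid. The apexes may be impossible to locate privately, but the affine shape of a pyramid does not depend on where they are.

**Organization.** Section 2 gives background and a baseline. Section 3 presents the algorithm and analyzes it using two geometric lemmas, which are proved in Sections 4 and 5. Section 6 proves the lower bound, and Section 7 lists open problems. Euclidean shapes are treated in Appendix A.

**Related Work.** Besides [13], the closest work is by Gao and Sheffet [12]. Under approximate DP they output a body that lies, up to scaling by $1\pm\gamma$, between two Tukey regions whose depths differ by $\tilde O(\gamma^{-d/2}/\varepsilon)$. They handle collapse by searching for a depth at which the volume is stable, and they need $n$ to grow with $\log(1/\tau)$. Mahpud, Omer and Sheffet [16] privately approximate enclosing ellipsoids of bounded, well-conditioned data. These works release the position of the data, which we do not.

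Domain-free guarantees are known for black-box evaluation. Fang, Dong and Yi [11], for monotone statistics, and Linder et al. [15], in general, release a number between the extreme values of a finite-range statistic on large subsets. Afzali, Ashtiani and Smith [1] extend this to vectors, with output in the convex hull of those values. For shapes this yields an average over different subsets, which need not be the shape of any one of them. For example, the Minkowski average of a triangle and its negative is a hexagon.

Our peeling of layers follows Agarwal, Har-Peled and Yu [3]. Lemma 12 adapts the stochastic domination argument of Steinke, Nasr and Jagielski [18]. The quantity $\gamma^{(d+1)/2}$, the volume of a cap of the ball, is familiar from cap coverings [5]. It is also classical that the hull of $\Theta(\gamma^{-(d+1)/2}\log\frac1\gamma)$ random points approximates a smooth body to within $\gamma$ [4]. Our lower bound must handle every body, smooth or not, in every affine position.

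## 2 Preliminaries

### 2.1 Differential Privacy

A dataset is a list of $n$ points, where $n$ is public. Subsets, sizes and disjointness always refer to entries of the list. Neighboring datasets differ in one entry. An algorithm $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(P)\in E]\le e^\varepsilon\Pr[\mathcal M(\tilde P)\in E]+\delta$ for all neighbors $P,\tilde P$ and all events $E$. It is $\varepsilon$-DP if $\delta=0$ [10].

A score is *$\sigma$-sensitive* if it changes by at most $\sigma$ between neighbors. Given such scores, the exponential mechanism [17] samples $v$ with probability proportional to $e^{\varepsilon\,\mathrm{sc}(v)/2\sigma}$ times a data-independent weight. It is $\varepsilon$-DP. On a forest, the weights can be chosen to give an exact local guarantee in addition to the usual global one.

▶ **Lemma 3.** *Let $\mathcal F$ be a data-independent finite rooted forest of depth $R$ whose nodes have $\sigma$-sensitive scores. Sample $v$ with probability proportional to $(2/\beta)^{\operatorname{depth}(v)}e^{\varepsilon\,\mathrm{sc}(v)/2\sigma}$, and let*
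$$t=\left\lceil\frac{2\sigma}\varepsilon\Big(\ln|\mathcal F|+(R+1)\ln\frac2\beta\Big)\right\rceil.\tag{2}$$
*With probability at least $1-\beta$, the score of $v$ is within $t$ of the maximum, and every child of $v$ has a strictly smaller score than $v$.*

**Proof.** Relative to a node of maximum score, the nodes whose score is more than $t$ below it have total weight at most $|\mathcal F|(2/\beta)^Re^{-\varepsilon t/2\sigma}\le\beta/2$.

Next, map each node that has a child of equal or larger score to one such child. This map is injective, and it multiplies probabilities by at least $2/\beta$. So these nodes have total probability at most $\beta/2$. ◀

### 2.2 Simplices and Widths

Write $D=d+1$, and let $\mathbb B$ be the unit ball. By John's theorem [14], every convex body in $\mathbb R^k$ has an affine image between $\frac1k\mathbb B$ and $\mathbb B$.

A *maximal simplex* of a compact set $X$ is an affine basis of $\operatorname{aff}X$, chosen from $X$, whose hull has the largest volume.

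▶ **Fact 4.** *(a) Every point of $X$ has barycentric coordinates in $[-1,1]$ with respect to a maximal simplex of $X$.*

*(b) If every point of $X$ has barycentric coordinates in $[-M,M]$ with respect to an affinely independent set $W$, then $w_u(X)\le DM\,w_u(W)$ for all $u$.*

Part (a) holds because a barycentric coordinate is a ratio of signed volumes. For (b), write a difference of two points of $X$ as $\sum_{y\in W}c_yy$ with $\sum c_y=0$ and $|c_y|\le2M$. Then measure each $u\cdot y$ from the midpoint of the projection of $W$.

The affine map in (1) cannot be required to be a similarity. In the plane, take $\Delta+1$ copies of each of $(0,0)$, $(1,0)$ and $(0,\theta)$, with $0<\theta\le 1$. The output would have ratio of width to diameter $\Theta(\theta)$. Infinitely many such datasets have pairwise disjoint sets of valid outputs. Under pure DP each of these sets would have probability at least $e^{-\varepsilon n}/2$ on one fixed input, which is impossible. This is why Euclidean shapes are measured against the diameter.

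### 2.3 Baseline

The scores of [15, 1] can be adapted to give a finite bound. By [8, 14] there is a list of $M=\exp(O(\gamma^{-(d-1)/2}))$ bodies that contains a $(\gamma,0)$-shape of every dataset. Assume $n>\Delta$. Score a body by the least number of deletions from $P$ after which no remaining subset of size at least $n-\Delta$ has that body as a $(\gamma,0)$-shape.

This score is 1-sensitive. Some score exceeds $\Delta/M$, since otherwise making all $M$ sets of deletions would leave a large subset with no shape on the list. So the exponential mechanism succeeds with $\Delta=O(M\log(M/\beta)/\varepsilon)$. This is exponential in $\gamma^{-(d-1)/2}$, and it is the best grid-free bound we know how to derive from earlier techniques.

## 3 Private Shape Approximation Algorithms

The algorithm has three steps.

- Build a data-independent forest of polytopes, in which a child is obtained by cutting a noticeable cap off its parent.
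- Score each polytope by how well it fits the data in the best coordinate frame. The frame is maximized over and never released.
- Sample a node by Lemma 3 and output a pyramid over its polytope.

Cutting off a cap that contains no data cannot lower the score. The sampled polytope therefore has no noticeable empty cap, which makes it close to the hull of the points inside it.

We use the parameters
$$\eta=\frac\gamma4,\quad \Gamma=D^D,\quad \rho_0=1,\quad\rho_{k+1}=\frac{\eta\rho_k^2}{\Gamma^6},\quad\rho=\frac{\rho_d}{\Gamma^2},\quad\kappa=2D^3,\quad\lambda=\kappa+2 .$$
Note that $\log(1/\rho)=O(\log\frac1\gamma)$.

**The forest of candidates**

Let $\omega=\rho/(2\sqrt d)^{d-1}$. For $1\le k\le d$, a convex subset of $[-1,1]^k$ of volume at least $\rho$ has width at least $\omega$ in every unit direction. Let $\zeta=1/\lceil(4d+2)/(\eta\omega)\rceil$. Let $\mathcal H_k$ consist of the sets $\{x:u\cdot x\le z\}$ with $u\in[-1,1]^k\cap\zeta\mathbb Z^k$ and $z\in[-k,k]\cap\zeta\mathbb Z$. Then $|\mathcal H_k|=\gamma^{-O(1)}$.

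The forest $\mathcal F$ has one tree for each *type* $(k,j)$ with $k,j\ge0$ and $k+j\le d$. Each node $v$ of that tree carries a polytope $K_v\subseteq\mathbb R^k$, and the root carries $[-1,1]^k$. The node $v$ has one child, carrying $K'=K_v\cap H$, for each $H\in\mathcal H_k$ such that
$$\operatorname{vol}(K')\ge\rho\quad\text{and}\quad h_{K_v}(u)-h_{K'}(u)\ge\tfrac\eta2\,w_u(K_v)\ \text{ for some unit }u.\tag{3}$$
Different sequences of cuts give different nodes. For $k=0$ the tree is a single node, and the point $\mathbb R^0$ has volume 1 by convention.

▷ **Claim 5.** *Let $X\subseteq K_v$ be finite, with $\operatorname{vol}(\operatorname{conv}X)\ge\rho$. If no child of $v$ carries a polytope containing $X$, then $0\le h_{K_v}(u)-h_X(u)\le2\eta\,w_u(X)$ for all $u$.*

**Proof.** The case $k=0$ is trivial. Suppose $h_{K_v}(u)-h_X(u)>\eta\,w_u(K_v)$ for a unit vector $u$. Round the coordinates of $u$ to multiples of $\zeta$ to get $u'$, and round $h_X(u')$ up to a multiple $z$ of $\zeta$. Then $K'=K_v\cap\{x:u'\cdot x\le z\}$ contains $X$, and
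$$h_{K'}(u)\le z+k\zeta\le h_X(u)+(2k+1)\zeta\le h_X(u)+\tfrac\eta2\omega .$$
As $\omega\le w_u(K_v)$, condition (3) holds, which is a contradiction.

Hence $h_{K_v}(u)-h_X(u)\le\eta\,w_u(K_v)$ for all $u$. Adding this bound for $u$ and $-u$ gives $w_u(K_v)\le w_u(X)/(1-2\eta)\le2w_u(X)$. ◁

**Score of a candidate**

A *frame* for a node $v$ of type $(k,j)$ is a pair $F=(\pi,\Sigma)$. Here $\pi:\mathbb R^d\to\mathbb R^k$ is affine, and $\Sigma$ is the convex hull of at most $D$ arbitrary points of $\mathbb R^d$. The *inliers* are $Q=\{p\in P\cap\Sigma:\pi(p)\in K_v\}$.

▶ **Definition 6** (Witness)**.** *A witness is an affinely independent tuple $W=(b_0,\dots,b_k,a_1,\dots,a_j)$ of entries of $P$, with all $b_m\in Q$, that satisfies the following.*

- *(W1) The simplex with vertices $\pi(b_0),\dots,\pi(b_k)$ has volume at least $\rho$.*
- *(W2) Let $\iota:\mathbb R^k\to\mathbb R^d$ be the affine map with $\iota(\pi(b_m))=b_m$ for all $m$. Then $|u\cdot(x-\iota\pi x)|\le\eta\,w_u(W)$ for all $x\in\Sigma$ and all $u$.*

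We call the $b_m$ the *base* and the $a_m$ the *apexes*. Condition (W2) says that, at the scale of $W$, the inliers lie almost in the flat of the base.

▶ **Definition 7** (Score)**.** *Let $\nu$ be the largest total of nonnegative weights on witnesses such that the witnesses using any one entry have total weight at most 1. For a parameter $t$, set*
$$\mathrm{sc}_F(v)=|Q|+\lambda\min\{\nu,t\},\qquad \mathrm{sc}(v)=\max_F\mathrm{sc}_F(v).$$

The maximum exists because $\mathrm{sc}_F(v)$ takes finitely many values.

---

**Algorithm 1** Differentially Private Shape Approximation.

**Input:** $P\in(\mathbb R^d)^n$ and parameters $\varepsilon,\gamma,\beta$.

1. Build $\mathcal F$. Set $\sigma=\lambda+1$ and define $t$ by (2).
2. If $n\le\kappa t$, **return** $\{0\}$.
3. Sample a node $v$ as in Lemma 3, with the scores of Definition 7. Let $(k,j)$ be its type.
4. **return** $\operatorname{conv}\big((K_v\times\{0\})\cup\{e_{k+1},\dots,e_{k+j}\}\big)\subset\mathbb R^d$.

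---

The analysis rests on two lemmas. Lemma 10 says that $\mathcal F$ has depth $R=O(\gamma^{-(d+1)/2}\log(2/\rho))$. Lemma 11 says that if $n>\kappa t$, then some node has score at least $n-\kappa t+\lambda t$.

▶ **Theorem 8.** *Algorithm 1 is $\varepsilon$-DP. With probability at least $1-\beta$ it returns a $(\gamma,\Delta)$-shape of $P$ for $\Delta=(\kappa+1)t$. This $\Delta$ and the running time satisfy the bounds of Theorem 1.*

**Proof.**

**Privacy.** Fix $v$ and $F$, and change one entry. This does not affect which other entries are inliers, or which tuples avoiding that entry are witnesses. So $|Q|$ and $\nu$ each change by at most 1. The set of frames does not depend on the data, so $\mathrm{sc}(v)$ is $(\lambda+1)$-sensitive. The output is a function of the node chosen by the exponential mechanism.

**Utility.** We have $\ln|\mathcal F|=O((R+1)\log\frac1\gamma)$, so $t=O(\frac {R+1}\varepsilon\log\frac1{\gamma\beta})$. Lemma 10 now gives the bound on $\Delta$. If $n\le\kappa t$, take $P'$ to be a single entry.

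Otherwise, assume the conclusions of Lemma 3. By Lemma 11,
$$\mathrm{sc}(v)\ge n+(\lambda-\kappa-1)t=n+t.$$
Fix a frame attaining this score. Since $|Q|\le n$, we have $\nu>0$, so there is a witness $W$. Let $A$ be its set of apexes and $\iota$ its map. Also $|Q|\ge n+t-\lambda t=n-\Delta$. We take $P'=Q\cup A$, which contains $W$.

If a child of $v$ carried a polytope containing $\pi Q$, it would have the same inliers and witnesses in this frame. Its score would then be at least $\mathrm{sc}(v)$, contrary to Lemma 3. So, by (W1), Claim 5 applies to $X=\pi Q$. Its conclusion is preserved by affine maps, and hence
$$|h_{\iota K_v}(u)-h_{\iota\pi Q}(u)|\le2\eta\,w_u(\iota\pi Q).$$
By (W2), $|h_{\iota\pi Q}(u)-h_Q(u)|\le\eta\,w_u(P')$. In particular $w_u(\iota\pi Q)\le(1+2\eta)w_u(P')\le\frac32w_u(P')$. Together these give
$$|h_{\iota K_v}(u)-h_Q(u)|\le4\eta\,w_u(P')=\gamma\,w_u(P').$$

Adding $A$ to both sets cannot increase the difference of their support functions. So $S=\operatorname{conv}(\iota K_v\cup A)$ satisfies $|h_S(u)-h_{P'}(u)|\le\gamma w_u(P')$. Since $W$ is affinely independent, there is an invertible affine map $T$ that agrees with $\iota$ on $\mathbb R^k\times\{0\}$ and sends each $e_{k+m}$ to $a_m$. It maps the output to $S$, which proves (1).

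**Runtime.** The forest has $\exp(O(\gamma^{-(d+1)/2}\log^2\frac1\gamma))$ nodes, and (3) can be tested in $R^{O(1)}$ time. A frame has $O(1)$ real parameters. For a given node, the inliers and witnesses are determined by $O(n^{d+1}+nR)$ semialgebraic conditions of constant complexity on these parameters. For $s$ such conditions, all realizable truth assignments can be listed in time $s^{O(1)}$ [6]. For each assignment, $\nu$ is the value of a linear program of polynomial size with coefficients in $\{0,1\}$. ◀

### 3.1 Stable Inputs and Euclidean Shapes

For stable inputs, run Algorithm 1 with the constant $\rho=1/(2^{d+1}d!^2)$. Privacy holds on all inputs as before. Lemma 10 now gives $R=O(\gamma^{-(d+1)/2})$, which saves the factor $\log\frac1\gamma$. We only need a replacement for Lemma 11.

Let $P$ be $\Delta$-stable. Starting from $P_0=P$, let $V_i$ be a maximal simplex of $P_i$ and set $P_{i+1}=P_i\setminus V_i$. Let $\pi$ map $V_0$ to $\{0,e_1,\dots,e_d\}$, and let $\Sigma$ be any simplex containing $P$. By Fact 4(a), $\pi P\subset[-1,1]^d$, so all points are inliers at the root of type $(d,0)$.

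For $i<t$, stability gives $\operatorname{vol}(\operatorname{conv}\pi P_i)\ge1/(2\,d!)$. By Fact 4(a), this volume is at most $2^dd!\operatorname{vol}(\operatorname{conv}\pi V_i)$. So $V_i$ satisfies (W1). It satisfies (W2) because $\iota=\pi^{-1}$. The root therefore has score $n+\lambda t$.

Euclidean shapes need a different forest and different frames, which we defer to Appendix A.

## 4 Bounding the Depth of the Forest

We first bound the length of a chain of convex sets at a single scale.

▶ **Lemma 9.** *Let $k\ge1$ and $0<\theta\le1$. Let $K_0\supseteq\dots\supseteq K_m$ be nonempty compact convex subsets of the unit ball of $\mathbb R^k$, with consecutive Hausdorff distances at least $\theta$. Then $m=O_k(\theta^{-(k+1)/2})$.*

**Proof.** The potential $\Phi(K)=\int_{4\mathbb B}\operatorname{dist}(z,K)^2\,dz$ lies between $0$ and $O_k(1)$. We show that it grows by $\Omega_k(\theta^{(k+1)/2})$ between consecutive sets $K\supseteq K'$.

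Let $p(z)$ and $p'(z)$ be the points of $K$ and $K'$ nearest to $z$. Set
$$g(z)=|z-p'(z)|^2-|z-p(z)|^2 .$$
The squared distance to a convex set is continuously differentiable, and $\nabla g=2(p-p')$. Since $p'\in K$, we have $(z-p)\cdot(p'-p)\le0$, and so $g\ge|p-p'|^2$. Thus $g\ge 0$ and $|\nabla g|\le2\sqrt g$, which means that $\sqrt g$ is 1-Lipschitz.

Choose $x\in K$ at distance at least $\theta$ from $K'$, and let $u$ be the unit vector from $p'(x)$ towards $x$. For $s\in[1,2]$, the point $x+su$ is within distance $s$ of $K$ and at distance at least $s+\theta$ from $K'$. So $g\ge2\theta$ on this unit segment. By the Lipschitz bound, $g\ge\theta$ within distance $\sqrt\theta/4$ of the segment. That neighborhood lies in $4\mathbb B$ and has volume $\Omega_k(\theta^{(k-1)/2})$. ◀

▶ **Lemma 10.** *The forest $\mathcal F$ has depth $O(\gamma^{-(d+1)/2}\log(2/\rho))$.*

**Proof.** Along a path from a root, the volumes decrease and stay in $[\rho,2^k]$. Split the path into $O(\log(2/\rho))$ runs in which the volume changes by a factor of at most 2.

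In each run, apply an affine map that puts the first polytope between $\frac1k\mathbb B$ and $\mathbb B$. All polytopes of the run then lie in $\mathbb B$ and have volume $\Omega(1)$, so their directional widths are $\Omega(1)$. The second condition in (3) is affine invariant. Consecutive polytopes are therefore at Hausdorff distance $\Omega(\gamma)$, and Lemma 9 bounds the length of the run. ◀

## 5 Finding a Candidate of High Score

We now show that every dataset has a frame with many disjoint witnesses. The proof peels off simplices and compares the inner layers with the outer ones. It finds a dimension $k$ in which the inner points are not too small, while in dimension $k+1$ they are negligible. Bases then come from inner layers and apexes from outer layers.

▶ **Lemma 11.** *If $n>\kappa t$, then some root has a frame with at least $n-\kappa t$ inliers and $t$ disjoint witnesses. In particular, its score is at least $n-\kappa t+\lambda t$.*

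**Proof.** Let $s=Dt$ and $P_0=P$. For $0\le i<2Ds$, let $V_i$ be a maximal simplex of $P_i$ and set $P_{i+1}=P_i\setminus V_i$. This removes at most $2D^2s=\kappa t$ points, so every $P_i$ is nonempty.

**The frame.** For $0\le k\le D$, consider the $(k+1)\times(k+1)$ matrices with rows
$$\big(1,f_1(x_m),\dots,f_k(x_m)\big),\qquad m=0,\dots,k,$$
where $x_0,\dots,x_k\in P_{(2D-k)s}$, and $f_1,\dots,f_k$ are affine functions of absolute value at most 1 on $P_{ks}$. Let $\mu_k$ be the largest absolute value of their determinants. The maximum is attained because $P_{(2D-k)s}\subseteq P_{ks}$.

We have $\mu_0=1=\rho_0$. Also $\mu_D=0$, since any $D+1$ affine functions on $\mathbb R^d$ are linearly dependent. So there is a $k\le d$ with
$$\mu_k\ge\rho_k\qquad\text{and}\qquad\mu_{k+1}<\rho_{k+1}.$$
Fix points $x_m$ and functions $f_1,\dots,f_k$ that attain $\mu_k$, and let $\pi=(f_1,\dots,f_k)$. Put $\ell=(k+1)s$ and $r=(2D-k-1)s$. Then
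$$P_{\ell-s}\supseteq P_\ell\supseteq P_r\supseteq P_{r+s}.$$
The outer two sets are those in the definition of $\mu_k$, and the middle two are those in the definition of $\mu_{k+1}$.

Let $\Sigma$ be the set of points of $\operatorname{aff}V_r$ whose barycentric coordinates with respect to $V_r$ are all at least $-1$. It is a simplex containing $P_r$, and the coordinate vector of each of its points has $\ell_1$-norm at most $2d+1\le\Gamma$. In the frame $(\pi,\Sigma)$, all points of $P_r$ are inliers at every root of type $(k,j)$.

For each $0\le i<s$ we build a witness from the layers $V_{r+i}$ and $V_{\ell-s+i}$. These $2s$ layers are distinct, so the witnesses are disjoint.

**The base.** Each $x_m$ lies in $P_{r+i}$. By Fact 4(a), the row $(1,\pi x_m)$ is a combination of the rows $(1,\pi y)$, $y\in V_{r+i}$, with coefficients in $[-1,1]$. Expanding the determinant by multilinearity gives at most $D^{k+1}\le\Gamma$ terms. So there are $b_0,\dots,b_k\in V_{r+i}$ for which the matrix $B$ with rows $(1,\pi b_m)$ satisfies
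$$|\det B|\ge\rho_k/\Gamma .$$
The simplex of the $\pi b_m$ has volume $|\det B|/k!\ge\rho_k/\Gamma^2\ge\rho$. This is (W1). Let $\iota$ be the corresponding map.

**Flatness.** Let $x\in P_r$, and let $f$ be affine with $|f|\le1$ on $P_\ell$. Consider the matrix with rows $(1,\pi y,f(y))$ for $y=b_0,\dots,b_k,x$. Its determinant has absolute value at most $\mu_{k+1}$.

The point $\iota\pi x$ is an affine combination of the $b_m$, and it has the same image under $\pi$ as $x$. Subtracting that combination of rows from the last row leaves $(0,\dots,0,f(x)-f(\iota\pi x))$. Therefore
$$|\det B|\cdot|f(x)-f(\iota\pi x)|<\rho_{k+1}.$$
Apply this to $f(y)=u\cdot(y-b_0)/w$ for every $w>w_u(P_\ell)$. This gives $|u\cdot(x-\iota\pi x)|\le(\Gamma\rho_{k+1}/\rho_k)\,w_u(P_\ell)$. The map $x\mapsto x-\iota\pi x$ is affine, so the bound extends from $V_r$ to $\Sigma$ at the cost of a factor $\Gamma$:
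$$|u\cdot(x-\iota\pi x)|\le\frac{\Gamma^2\rho_{k+1}}{\rho_k}\,w_u(P_\ell)\qquad\text{for all }x\in\Sigma.\tag{4}$$

**The apexes.** Let $V=V_{\ell-s+i}$. It is a maximal simplex of a superset of $P_\ell$. Let $\Lambda$ be the matrix whose rows are the barycentric coordinates of $b_0,\dots,b_k$ with respect to $V$. Let $G$ have rows $(1,\pi y)$ for $y\in V$. Then $B=\Lambda G$, and both factors have entries in $[-1,1]$. By the Cauchy–Binet formula,
$$\frac{\rho_k}\Gamma\le\sum_{J\subseteq V,\ |J|=k+1}|\det\Lambda_J|\,|\det G_J|\le\binom{|V|}{k+1}(k+1)!\,\max_J|\det\Lambda_J|\le\Gamma\max_J|\det\Lambda_J| .$$
Take a maximizing $J$, and let $W$ consist of the base and the apexes $V\setminus J$.

The barycentric coordinates of $W$ with respect to $V$ form a square matrix whose determinant has absolute value $|\det\Lambda_J|\ge\rho_k/\Gamma^2$. So $W$ is an affine basis of $\operatorname{aff}V$. By Cramer's rule and Fact 4(a), the barycentric coordinates of a point of $P_\ell$ with respect to $W$ have absolute value at most $D!\,\Gamma^2/\rho_k\le\Gamma^3/\rho_k$. Fact 4(b) then gives
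$$w_u(P_\ell)\le\frac{\Gamma^4}{\rho_k}\,w_u(W).$$
Substituting this into (4) gives (W2), because $\Gamma^6\rho_{k+1}/\rho_k^2=\eta$.

Finally, the number $j$ of apexes may depend on $i$, but it takes at most $D$ values. So at least $s/D=t$ of the witnesses have the same type $(k,j)$. ◀

## 6 A Lower Bound

We now prove Theorem 2. The input will be a random subset of a grid in the ball. We first show that a private output fits this input no better than a fixed body fits a slightly denser random set. We then show that every fixed body is likely to have an empty cap in each of its relevant affine positions. Throughout, $\gamma$ is sufficiently small in terms of $d$.

Call the nonzero points of $\gamma\mathbb Z^d\cap\mathbb B$ *sites*. There are $N\le(3/\gamma)^d$ of them. A *$p$-random* set contains each site independently with probability $p$. We take
$$p=c_1\gamma^{(d-1)/2}\ln\tfrac1\gamma,\qquad q=11p,\qquad m=\lfloor1/\varepsilon\rfloor,$$
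where the constant $c_1$ is chosen in Lemma 13. For a set $Z$ of sites, the dataset $P(Z)$ reserves $m$ entries for each site. They equal the site if it is in $Z$. All other entries are $0$. This is possible because $n\ge mN$.

▶ **Lemma 12.** *Let $Z$ be $p$-random, and let $Y$ be the output of an $(\varepsilon,\delta)$-DP algorithm on $P(Z)$. One can couple $(Z,Y)$ with a $q$-random set $Z^+$ that is independent of $Y$, so that $\Pr[Z\not\subseteq Z^+]\le3n\delta$.*

**Proof.** Let $Z_1,\dots,Z_N$ be the indicators of the sites. Fix $i$ and the values of $Z_1,\dots,Z_{i-1}$. Let $\varphi_1$ and $\varphi_0$ be the conditional densities of $Y$ given also $Z_i=1$ and $Z_i=0$, with respect to a common measure.

Changing $Z_i$ changes $m\le1/\varepsilon$ entries. Group privacy, averaged over the later indicators, gives $\int_E\varphi_1\le e\int_E\varphi_0+em\delta$ for every event $E$. For $E_i=\{\varphi_1>2e\varphi_0\}$ this yields $\int_{E_i}\varphi_1\le2em\delta$. When $Y\notin E_i$,
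$$\Pr[Z_i=1\mid Z_1,\dots,Z_{i-1},Y]=\frac{p\varphi_1}{p\varphi_1+(1-p)\varphi_0}\le\frac{2ep}{1-p}\le q .$$

Now draw $Y$ first, and then independent uniform variables $\xi_1,\dots,\xi_N\in[0,1]$. In order, set $Z_i=1$ if $\xi_i$ is at most the conditional probability of $Z_i=1$. Put site $i$ in $Z^+$ if $\xi_i\le q$. A site $i$ can lie in $Z\setminus Z^+$ only if $Z_i=1$ and $Y\in E_i$. The probability that this happens for some $i$ is at most $Np\cdot2em\delta\le3n\delta$. ◀

Let $J=5(dD+1)$. For a small constant $\alpha$ and $i=1,\dots,J$, define a patch of directions and a corresponding part of the ball:
$$U_i=\Big\{(y,1):y\in\tfrac i{2J}e_1+[0,\alpha]^{d-1}\Big\},\qquad N_i=\{x\in\mathbb B:u\cdot x\ge(1-2\alpha)|u|\text{ for some }u\in U_i\}.$$
As $\alpha\to0$, the sets $N_i$ shrink to distinct points of the sphere. Fix $\alpha\le\frac14$ so that they are pairwise disjoint and $(1-\alpha)^d\ge\frac12$. Every $u\in U_i$ satisfies $1\le|u|\le\sqrt d$.

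Let $g=6\sqrt d\,\gamma$. For a compact convex set $L$, define the cap
$$C_L(u)=\{x\in L:u\cdot x\ge h_L(u)-g\}.$$

▶ **Lemma 13.** *For a suitable constant $c_1>0$, every nonempty compact convex $L\subseteq3\mathbb B$ and every $i$ satisfy*
$$\Pr[\,Z^+\text{ meets }C_L(u)\text{ for all }u\in U_i\,]\le\gamma^{1/5}.$$

**Proof.** Write $h=h_L$ and $C=C_L$. For $x\in C(u)$, $l<d$ and $r>0$, we have $\pm rx_l\le h(u\pm re_l)-h(u)+g$. So for all $r,r'>0$,
$$w_{e_l}(C(u))\le\frac{h(u+re_l)-h(u)+g}{r}+\frac{h(u-r'e_l)-h(u)+g}{r'}.\tag{5}$$

*Many caps are small.* Place in $U_i$ a lattice of spacing $s=\sqrt\gamma$, with $M=\lfloor\alpha/s\rfloor$ points per side. The second differences $h(u+se_l)+h(u-se_l)-2h(u)$ are nonnegative because $h$ is convex. Along a lattice line parallel to $e_l$ they telescope to at most $6s$, because $h$ is 3-Lipschitz.

The sum of these $d-1$ second differences therefore has average $O(s/M)=O(\gamma)$ over the lattice, and so also over some lattice line parallel to $e_1$. By Markov's inequality it is $O(\gamma)$ at half of the points of that line. Call these points *good*.

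For good $u$, (5) with $r=r'=s$ gives $w_{e_l}(C(u))=O(\sqrt\gamma)$ for all $l<d$. Since $u_d=1$, every line parallel to $e_d$ meets $C(u)$ in length at most $g$. So $C(u)$ contains at most $c_2\gamma^{-(d-1)/2}$ sites, where $c_2$ depends only on $d$. We set $c_1=1/(176c_2)$.

Choose $\Omega(\gamma^{-1/4})$ good points $u_1,u_2,\dots$, in order along the line and at least $\gamma^{1/4}$ apart. There are two cases.

*Case 1: for some $a<b<c$, the caps $C(u_a)$ and $C(u_c)$ share a point $x$.* Apply (5) at $u_b$ with $l=1$, $r=|u_c-u_b|$ and $r'=|u_b-u_a|$. We have $h(u_c)\le u_c\cdot x+g$, $h(u_a)\le u_a\cdot x+g$ and $h(u_b)\ge u_b\cdot x$. Hence
$$w_{e_1}(C(u_b))\le\Big(x_1+\frac{2g}r\Big)+\Big(-x_1+\frac{2g}{r'}\Big)=O(\gamma^{3/4}).$$
So $C(u_b)$ contains only $O(\gamma^{1/4-(d-1)/2})$ sites, and $Z^+$ meets it with probability $O(\gamma^{1/4}\log\frac1\gamma)$.

*Case 2: there is no such triple.* Then the caps $C(u_1),C(u_3),\dots$ are pairwise disjoint. Each is missed by $Z^+$ independently, with probability at least $\exp(-2qc_2\gamma^{-(d-1)/2})=\gamma^{1/8}$. So $Z^+$ meets all of them with probability at most $\exp(-\Omega(\gamma^{-1/8}))$.

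Both bounds are at most $\gamma^{1/5}$ for small $\gamma$. ◀

**Proof of Theorem 2.** Run the algorithm on $P(Z)$, call its output $K$, and couple with $Z^+$ by Lemma 12.

*Large subsets are nearly round.* For a unit vector $u$, the set $\{x\in\mathbb B:u\cdot x\ge1-\alpha\}$ contains a ball of radius $\alpha/2$. It therefore contains one of a fixed finite family of balls of radius $\alpha/4$ inside $\mathbb B$. By a Chernoff bound, with probability $1-o(1)$ each ball of the family holds at least $c_3p\gamma^{-d}$ points of $Z$, for a constant $c_3>0$. Call this event $\mathcal E$.

Suppose for contradiction that $\Delta<c_3mp\gamma^{-d}$. On $\mathcal E$, the hull of every subset that misses at most $\Delta$ entries contains $(1-\alpha)\mathbb B$. In particular, $P(Z)$ is $\Delta$-stable. So with probability at least $\frac12-\frac3{10}-o(1)$, the following all hold: $\mathcal E$ occurs, the algorithm succeeds, and $Z\subseteq Z^+$. We show that this in fact has probability $O(\gamma)$.

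*Discretizing the affine map.* Condition on $K$, which leaves $Z^+$ $q$-random. We may assume that $K$ is nonempty, compact and convex. An affine image of $K$ is determined by the images of the at most $D$ vertices of a maximal simplex of $K$. By Fact 4(a), moving each of these images by at most $\gamma/D$ moves the body by at most $\gamma$ in Hausdorff distance. So the affine images of $K$ inside $2\mathbb B$ have a $\gamma$-net of size $O(\gamma^{-dD})$.

Let $\mathcal L$ consist of those bodies $S+3\gamma\mathbb B$, with $S$ in the net, that contain $(1-\alpha)\mathbb B$. They all lie in $3\mathbb B$.

*Success requires nonempty caps.* Suppose the three events hold, with subset $P'$ and map $T$. For either kind of shape, $TK$ is within Hausdorff distance $2\gamma$ of $\operatorname{conv}P'$. So some $L\in\mathcal L$ contains $P'$ and satisfies $h_L(u)\le h_{P'}(u)+6\gamma|u|$ for all $u$.

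For each $u\in\bigcup_iU_i$, a point of $P'$ maximizing $u\cdot x$ therefore lies in $C_L(u)$. This point is nonzero, so it belongs to $Z\subseteq Z^+$. Thus $Z^+$ meets every cap of $L$ in all $J$ patches.

*This is unlikely.* Fix $L\in\mathcal L$. Since $L\supseteq(1-\alpha)\mathbb B$ and $g\le\alpha$, the sites in the caps of patch $i$ lie in $N_i$. The $J$ events of Lemma 13 are therefore independent, and they all occur with probability at most $\gamma^{J/5}=\gamma^{dD+1}$. A union bound over $\mathcal L$ gives $O(\gamma)$, the desired contradiction.

Hence $\Delta\ge c_3mp\gamma^{-d}=\Omega(\varepsilon^{-1}\gamma^{-(d+1)/2}\log\frac1\gamma)$. ◀

## 7 Open Problems

For general inputs our bounds differ by a factor $\log\frac1\gamma$. It arises because the hull may shrink by a factor $\mathrm{poly}(1/\gamma)$ before it looks like a pyramid, and we pay for every halving of the volume on the way. We do not know whether this is necessary, even in the plane.

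Algorithm 1 enumerates the whole forest. Can the same $\Delta$ be reached in time polynomial in both $n$ and $1/\gamma$?

Finally, the convex hull cannot distinguish a disc from a ring. It would be interesting to know which non-convex features, such as holes and clusters, can be released up to an affine map without a grid.

## A A Differentially Private Algorithm for Euclidean Shapes

We run Algorithm 1 with the same $\eta,\kappa,\lambda$ and the same formula for the score. The forest now has one tree and two isolated nodes.

**The tree.** The root carries $[-1,1]^d$. Define $\mathcal H_d$ as before, with $\omega=\eta$. A cut $K'=K_v\cap H$ gives a child if $\operatorname{diam}K'\ge\eta$ and $h_{K_v}(u)-h_{K'}(u)\ge\frac\eta2\operatorname{diam}K_v$ for some unit $u$. A frame is a similarity $\pi$, and the inliers are the entries that it maps into $K_v$. A witness is a pair of inliers whose images are at distance at least $\eta$. The output is $K_v$.

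**The segment node.** A frame is a closed ball of radius $r\ge0$, and the inliers are the entries in it. A witness is an inlier $b$ together with an entry $a$ such that $\gamma|a-b|>2r$. The output is a unit segment.

**The point node.** A frame is a point, and the inliers are the entries equal to it. A witness is a single inlier. The output is a point.

▶ **Theorem 14.** *This algorithm is $\varepsilon$-DP. With probability at least $1-\beta$ it returns a Euclidean $(\gamma,\Delta)$-shape of $P$ for $\Delta=(\kappa+1)t$. This $\Delta$ and the running time satisfy the bounds of Theorem 1.*

**Proof.**

**Privacy.** The argument of Theorem 8 applies unchanged.

**Utility.** Split a path in the tree into $O(\log\frac1\gamma)$ runs in which the diameter changes by a factor of at most 2. Translate and scale each run so that its first polytope contains the origin and has diameter 1. Consecutive Hausdorff distances are then at least $\eta/4$. Lemma 9 gives depth $O(\gamma^{-(d+1)/2}\log\frac1\gamma)$, and the bound on $\Delta$ follows as before. The case $n\le\kappa t$ is again trivial.

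We next find a node of high score. Remove $2t$ diametral pairs from $P$, one after another. Let $P_i$ be what remains after $i$ removals, and let $z_i=\operatorname{diam}P_i$. Then $|P_{2t}|=n-4t>t$. In each of the following cases, all of $P_{2t}$ are inliers and there are $t$ disjoint witnesses.

- If $z_t=0$, use the point node.
- If $z_{2t}\ge\eta z_t>0$, use the root, with a similarity of ratio $1/z_t$ that maps a point of $P_t$ to the origin. The last $t$ removed pairs are witnesses.
- If $z_{2t}<\eta z_t$, use the segment node, with a ball of radius $z_{2t}$ around a point of $P_{2t}$. Assign distinct entries $b\in P_{2t}$ to the first $t$ removed pairs. Each pair contains a point $a$ with $|a-b|\ge z_t/2>2z_{2t}/\gamma$.

So the maximum score is at least $n-\kappa t+\lambda t$. As in Theorem 8, with probability at least $1-\beta$, an optimal frame of the sampled node $v$ has a witness and at least $n-\Delta$ inliers $Q$, and no child of $v$ keeps all these inliers.

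For the point node, take $P'=Q$. For the segment node, take $P'=Q\cup\{a\}$. Its hull is within Hausdorff distance $2r<\gamma\operatorname{diam}P'$ of the segment from $a$ to $b$.

For a tree node, take $P'=Q$ and $T=\pi^{-1}$. The witness gives $\operatorname{diam}\pi Q\ge\eta$. The rounding argument of Claim 5, with $\operatorname{diam}K_v\ge\omega$ in place of $w_u(K_v)$, gives
$$0\le h_{K_v}(u)-h_{\pi Q}(u)\le\eta\operatorname{diam}K_v\qquad\text{for all unit }u.$$
This implies $\operatorname{diam}K_v\le2\operatorname{diam}\pi Q$, so the error is at most $\gamma\operatorname{diam}\pi Q$.

**Runtime.** The forest has the same size bound as before. Frames still have $O(1)$ real parameters, and inliers and witnesses are still determined by polynomially many semialgebraic conditions of constant complexity. So the argument of Theorem 8 applies. ◀
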